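\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{babel}

\theoremstyle{plain}
\newtheorem*{Th1}{Theorem 1}
\newtheorem*{Co1}{Corollary 1}
\newtheorem*{Th2}{Theorem 2}

\begin{document}
\title{A Short Proof of the Approximation Error Bound in Dynamic Discrete Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{Deaner} bounds the error in approximate choice-specific value
differences by a multiple of the range of the Bellman residual. We prove
this bound, with the same constant and in the same generality, from a single
inequality. We first shift the approximation by a constant so that its error
is centered at zero. The usual contraction lemmas for the span seminorm are
then unnecessary, and the proof needs only the definition of total variation
and the fact that a maximum moves no more than its arguments. We also give a
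short proof of Deaner's two results on computing the bound, and an example
in which the bound is attained.
\end{abstract}

The likelihood of a dynamic discrete choice model, such as that of
\citet{Rust}, depends on a value function that can seldom be computed
exactly. Researchers substitute an approximation, often obtained by
interpolation as in \citet{KW}, and the error passes into their estimates.
\citet{Deaner} shows how to allow for this error. His set estimates and
confidence sets rest on his Theorem 1, which bounds the error in the
difference between the values of two choices without reference to the exact
solution. Our purpose is to prove that theorem more simply.

Error bounds based on the largest and smallest values of the Bellman
residual go back to \citet{MacQueen} and \citet{Porteus}. \citet{Hubner}
showed that the Bellman operator contracts the `span' of a function, that
is, its supremum less its infimum, at a rate governed by the discount factor
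and the coefficient of \citet{Dobrushin}; see \citet[Section 6.6]{Puterman}.
\citet{Bray} uses the fast convergence of value differences to speed up
estimation, and \citet{Akbas} prove a span contraction for the log-sum-exp
operator, which corresponds to logit shocks. Deaner's argument is the only
proof of his theorem that we know of. It establishes a span contraction for
general shocks and then applies it twice. The shortest derivation that we
can assemble from the earlier literature follows the same route.

We avoid that route by using a free normalization. The theorem is unaffected
when a constant is added to the approximation, so we may assume that the
largest and smallest errors are opposite numbers. From there on, only bounds
on absolute values are needed.

Centering is not our invention. It is the usual way to prove Dobrushin's
inequality, \citet[Lemma 2.1 and Theorem 3.1]{HM} use it to simplify the
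proof of Harris' theorem, and \citet{GQ} develop the underlying view of the
span as a quotient norm. Nor do we claim a new reason for the bound to hold.
Our contribution is to center the approximation itself, before the nonlinear
operator acts on it, so that one normalization does the work of the
intermediate lemmas. The proof uses none of the results cited above.

Section 1 sets out the model. Section 2 states the bounds and compares the
proofs. Section 3 gives an example in which the main bound holds with
equality, and Section 4 concludes. The proofs are in the appendix.

\section{Background}

\subsection*{The Model}

States $s$ lie in an arbitrary measurable space $\mathcal{S}$ and choices
$d$ in a finite or countable set $\mathcal{D}$. If $\mathcal{D}$ is
infinite, maxima over it are read as suprema. All functions are measurable.
We write $x$ and $y$ for state-choice pairs, and $F_x$ for the distribution
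of the next state given $x$. The discount factor is $\beta\in[0,1)$. Utility
is $u(s,d)+\epsilon(d)$, where $u$ is bounded, the shock $\epsilon$ is
independent of the state, and $E[\max_d\epsilon(d)]$ is finite.\footnote{Deaner
assumes $E[\max_d\epsilon(d)]<\infty$. If this expectation were $-\infty$,
the Bellman equation would have no bounded solution.}

For a bounded function $W$ on $\mathcal{S}\times\mathcal{D}$, define
\[
G[W](s)=E\Big[\max_{d\in\mathcal{D}}\big\{u(s,d)+\beta W(s,d)+\epsilon(d)\big\}\Big],
\qquad
T[W](x)=\int G[W]\,dF_x .
\]
Both functions are bounded, since they stay within $\sup|u|+\beta\sup|W|$ of
$E[\max_d\epsilon(d)]$. The value function $V$ is the bounded solution of
the Bellman equation $V=T[V]$.\footnote{It exists and is unique by
(\ref{eq:max}) and Banach's fixed point theorem. Deaner's proof also takes
$V$ to be bounded, and unbounded solutions must be excluded. For example,
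let $\beta>0$, $u=\epsilon=0$, $\mathcal{S}=\{0,1,2,\dots\}$ and
$\mathcal{D}=\{0,1\}$. Let $(s,1)$ lead to $s+1$ when $s\geq1$, and let all
other pairs lead to $0$. The function equal to $\beta^{-s}$ at the former
pairs and to zero at the latter solves the equation. So does the zero
function, and their value differences disagree.}

\subsection*{Two Elementary Inequalities}

For real numbers $v_d$ and $w_d$ that are bounded above,
\begin{equation}
\big|\max_d v_d-\max_d w_d\big|\leq\max_d|v_d-w_d|. \label{eq:max}
\end{equation}
To see this, maximize $v_d\leq w_d+\max_{d'}|v_{d'}-w_{d'}|$ over $d$, and
then exchange $v$ and $w$.

The total variation distance between $F_x$ and $F_y$ is
$\delta(x,y)=\frac12\int|f_x-f_y|\,d\mu$, where $f_x$ and $f_y$ are their
densities with respect to $\mu=F_x+F_y$. It lies in $[0,1]$. Directly from
this definition, for bounded $g$,
\begin{equation}
\Big|\int g\,d(F_x-F_y)\Big|=\Big|\int g\,(f_x-f_y)\,d\mu\Big|
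\leq 2\,\delta(x,y)\sup|g|. \label{eq:tv}
\end{equation}

\section{Bounding the Error in Value Differences}

Let $\tilde V$ be any bounded function on $\mathcal{S}\times\mathcal{D}$,
regarded as an approximation to $V$. Its Bellman residual is
$r=\tilde V-T[\tilde V]$. Put
\[
B=\sup_{x,y}|r(x)-r(y)|,\qquad
\bar\delta=\sup_{x,y}\delta(x,y),\qquad
b(x,y)=1+\frac{\beta\,\delta(x,y)}{1-\beta\bar\delta}.
\]

\begin{Th1}[Deaner]
For all state-choice pairs $x$ and $y$,
\[
\big|[\tilde V(x)-\tilde V(y)]-[V(x)-V(y)]\big|\leq b(x,y)\,B .
\]
\end{Th1}

Deaner's statement is the case $x=(s,d)$ and $y=(s,d')$, for which $b(x,y)$
is his factor $b(s,d,d')$.

The span argument for this theorem has four steps. It bounds
$G[\tilde V]-G[V]$ from above and from below by monotonicity. It invokes
Dobrushin's inequality, a refinement of (\ref{eq:tv}) with the span of $g$
in place of $2\sup|g|$. It combines these into a contraction property and
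deduces a bound on the span of $\tilde V-V$. Finally, it returns to the pair
$(x,y)$ with a second triangle inequality. Once the error is centered, the
unrefined inequalities (\ref{eq:max}) and (\ref{eq:tv}) suffice in place of
the first two steps. The last two steps become one inequality,
(\ref{eq:key}) in the appendix, which both controls the size of the error
and gives the conclusion.

The proof also shows that applying the Bellman operator once removes the
leading $1$ from the constant.

\begin{Co1}
For all state-choice pairs $x$ and $y$,
\[
\big|[T[\tilde V](x)-T[\tilde V](y)]-[V(x)-V(y)]\big|\leq\big(b(x,y)-1\big)B .
\]
\end{Co1}

This follows from intermediate inequalities in Deaner's appendix, although
he does not state it. In his Monte Carlo design it lowers the factor from
$1.8$ to $0.8$, at the cost of evaluating $T[\tilde V]$ at the observed
states.

Computing $B$ requires $T[\tilde V]$ at every pair. Deaner therefore
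brackets $B$ using the values of $T[\tilde V]$ on a finite nonempty set
$\mathcal{A}\subset\mathcal{S}\times\mathcal{D}$. His quantities are
\begin{align*}
\bar b&=\sup_{s,s',d}\big|u(s,d)+\beta\tilde V(s,d)-u(s',d)-\beta\tilde V(s',d)\big|,\\
U(x)&=\min_{a\in\mathcal{A}}\big\{T[\tilde V](a)+\bar b\,\delta(x,a)\big\},\qquad
L(x)=\max_{a\in\mathcal{A}}\big\{T[\tilde V](a)-\bar b\,\delta(x,a)\big\},\\
\bar B&=\sup_{x,y}\big\{U(x)-\tilde V(x)+\tilde V(y)-L(y)\big\},\qquad
\underline{B}=\max_{a,a'\in\mathcal{A}}|r(a)-r(a')|.
\end{align*}
We measure the coarseness of $\mathcal{A}$ by
\[
\omega=\sup_x\min_{a\in\mathcal{A}}\big\{\bar b\,\delta(x,a)+|\tilde V(x)-\tilde V(a)|\big\}.
\]

\begin{Th2}
$\underline{B}\leq B\leq\bar B\leq\underline{B}+2\omega$.
\end{Th2}

The middle inequality allows $\bar B$ to replace $B$ in Theorem 1, which is
Deaner's Theorem 2. His Theorem 3 says that $\bar B-\underline{B}\to0$ as
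the grid becomes dense, and it follows from the last inequality. In that
setting $\mathcal{S}\subset\mathbb{R}^k$, and every $(s,d)$ has a neighbor
$(s',d)\in\mathcal{A}$ with $\|s-s'\|\leq h$, where $h\to0$. This forces
$\mathcal{D}$ to be finite. He assumes that $\tilde V(s,d)$ and
$\delta((s,d),(s',d))$ are uniformly continuous in the states for each $d$.
The latter vanishes at $s=s'$, so $\omega\to0$.

\section{A Three-State Example}

The short proof loses nothing in the constant. Fix $\beta\in[0,1)$ and
$0\leq p\leq q\leq1$. Let $\mathcal{S}=\{0,1,2\}$, $\mathcal{D}=\{0,1\}$ and
$u=0$, with any shock distribution allowed in Section 1. Then $V$ is the
constant $E[\max_d\epsilon(d)]/(1-\beta)$. The next state is always $0$ or
$1$. With $\kappa=1/(1-\beta q)$, the first two rows below define the
transitions and the approximation.
\[
\begin{array}{l|ccc}
x & (0,0),\,(0,1),\,(2,0) & (1,0),\,(1,1) & (2,1)\\ \hline
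F_x(\{1\}) & 0 & q & p\\
\tilde V(x)-V(x) & 0 & \kappa & 1+\beta p\kappa\\ \hline
T[\tilde V](x)-V(x) & 0 & \beta q\kappa & \beta p\kappa\\
r(x) & 0 & 1 & 1
\end{array}
\]
The third row holds because $G[\tilde V]-G[V]$ equals $0$ at state $0$ and
$\beta\kappa$ at state $1$. The fourth is the second less the third. Thus
$B=1$ and $\bar\delta=q$. For $x=(2,1)$ and $y=(2,0)$ we have
$\delta(x,y)=p$ and $b(x,y)=1+\beta p\kappa$, so Theorem 1 and Corollary 1
both hold with equality. Neither constant can be replaced by a smaller
function of $\beta$, $\delta(x,y)$ and $\bar\delta$.

\section{Conclusion}

After the approximation error is centered, Deaner's bound follows from one
inequality and two elementary facts. The constant is the best available in
terms of the quantities it involves. Tighter bounds must therefore use more
information, such as where the residual is large or how quickly the state
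mixes over several periods.

\appendix
\section*{Appendix: Proofs}

\begin{proof}[Proof of Theorem 1]
Adding a constant $c$ to $\tilde V$ adds $(1-\beta)c$ to $r$, and so changes
neither side of the claim. We may therefore assume that the bounded function
$e=\tilde V-V$ has $\sup e=M$ and $\inf e=-M$ for some $M\geq0$. By
(\ref{eq:max}), the function $g=G[\tilde V]-G[V]$ satisfies
$|g|\leq\beta M$. Since $V=T[V]$, we have $e(x)=r(x)+\int g\,dF_x$, and
(\ref{eq:tv}) gives
\begin{equation}
|e(x)-e(y)|\leq B+2M\beta\,\delta(x,y). \label{eq:key}
\end{equation}
The supremum of the left side over $x$ and $y$ is $2M$. Hence
$2M\leq B+2M\beta\bar\delta$, that is, $2M\leq B/(1-\beta\bar\delta)$.
Substituting this into (\ref{eq:key}) proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary 1]
This claim is also unchanged by adding a constant to $\tilde V$. In the
notation above, its left side is $|\int g\,d(F_x-F_y)|$, which is at most
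$2M\beta\,\delta(x,y)\leq(b(x,y)-1)B$.
\end{proof}

\begin{proof}[Proof of Theorem 2]
The first inequality is immediate. By (\ref{eq:max}), any two values of
$G[\tilde V]$ differ by at most $\bar b$, so $|G[\tilde V]-c|\leq\bar b/2$
for some constant $c$. Applying (\ref{eq:tv}) to $G[\tilde V]-c$ gives
$|T[\tilde V](x)-T[\tilde V](a)|\leq\bar b\,\delta(x,a)$. Hence
$L\leq T[\tilde V]\leq U$, and so $r(y)-r(x)\leq\bar B$ for all $x$ and $y$.
This proves $B\leq\bar B$.

For each $x$, let $a_x\in\mathcal{A}$ attain the minimum in the definition
of $\omega$. Using $a_x$ in the definition of $U(x)$, and $a_y$ in that of
$L(y)$, we get
\[
U(x)-\tilde V(x)\leq-r(a_x)+\omega,\qquad
\tilde V(y)-L(y)\leq r(a_y)+\omega .
\]
Adding these and taking the supremum gives
$\bar B\leq\underline{B}+2\omega$.
\end{proof}

\end{document}
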